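\documentclass{siamart}
\usepackage{amsmath,amssymb}
\usepackage[boxed,algo2e]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathsf{trace}\,}
\newcommand{\diag}{\mathsf{diag}}
\Crefname{algocf}{Algorithm}{Algorithms}
\newtheorem{remark}{Remark}

\title{Optimal Sampling Distributions for Randomized DEIM Point Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized point selection for the discrete empirical interpolation method (DEIM) draws $s$ rows of an $n\times r$ orthonormal basis from a mixture of the leverage score and uniform distributions. We ask which distribution gives the smallest DEIM error constant, and we answer the question for worst-case bases, including the leading constant. First, with unscaled rows and the right mixing weight, the error constant is at most $\sqrt{n+s}/(\sqrt{s}-\sqrt{r\log(2r/\delta)})$ with probability $1-\delta$. Without the uniform component it can be larger by a factor of order $\sqrt r$. Second, this bound is asymptotically optimal among all algorithms, adaptive or not, that know the leverage scores and read $s$ rows. Third, leverage scores are nevertheless not the best scores. We construct scores under which every basis obeys the Chernoff bound of a basis of minimal coherence, and we prove that no sampling distribution does asymptotically better.
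\end{abstract}

\section{Introduction}
Reduced models of nonlinear systems are only useful if the nonlinear term can be evaluated cheaply. The discrete empirical interpolation method (DEIM)~\cite{cs} evaluates a vector $f\in\R^n$ at a few indices and reconstructs the remaining entries from a basis $W\in\R^{n\times r}$ with orthonormal columns. The resulting error exceeds the best approximation error by at most a factor $K$, the \emph{DEIM error constant}, which depends on the indices.

Pivoting methods choose the indices in $\mathcal{O}(nr^2)$ operations~\cite{cs,dg}. Saibaba~\cite{saibaba} lowered this cost to $\mathcal{O}(nr)$ by drawing $s$ indices independently from the distribution
\begin{equation}\label{e:mix}
\pi_i=\beta\,\frac{\ell_i}{r}+\frac{1-\beta}{n},\qquad i=1,\dots,n,
\end{equation}
where the leverage scores $\ell_i$ are the squared row norms of $W$. For $s=\lceil 2r\log(r/\delta)/(\beta\epsilon^2)\rceil$, the bound stated there is
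\begin{equation}\label{e:old}
K^2\le \frac{n/s}{(1-\beta)(1-\epsilon)}\qquad\text{with probability at least } 1-\delta .
\end{equation}
In that analysis the uniform component serves to keep the importance weights bounded, and $\beta$ is left to the user. It is not clear whether the uniform component is really needed, how much of it there should be, or whether leverage scores are the right thing to mix it with. This paper therefore asks: \emph{which sampling distribution minimizes the DEIM error constant?}

The answer has a simple form. A basis with equal row norms needs at least $s_0=n/K^2$ points to reach the constant $K$, however the points are chosen. Suppose that $r$ is large, $s_0$ is of order $r\log r$, and $s_0\ll n$. To leading order, the number of samples that is necessary and sufficient in the worst case is the solution $s>s_0$ of
\begin{align}
(\sqrt s-\sqrt{s_0})^2&=r\log r &&\text{if only the leverage scores are used,}\label{e:hell}\\
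s-s_0-s_0\log(s/s_0)&=r\log r &&\text{for the best sampling distribution.}\label{e:kl}
\end{align}
The left sides are the squared Hellinger distance and the Kullback--Leibler divergence between the masses $s_0$ and $s$. The second is always the larger, so \cref{e:kl} asks for fewer samples. Both rates are attained by mixtures of the form \cref{e:mix}, the second with different scores.

\paragraph{Contributions and Contents}
In \cref{sec:lev} we bound the error constant of \cref{e:mix} for every $\beta$, $n$ and $s$, and we identify the best $\beta$. In effect, the factor $1-\epsilon$ in \cref{e:old} improves to $1-\epsilon^2/2$. We also show that pure leverage score sampling has worst-case constant of order $\sqrt{nr/s}$ instead of $\sqrt{n/s}$.

In \cref{sec:bal} we introduce \emph{balanced scores}, which are computed by repeated leverage score evaluations. Sampling with these scores removes the coherence of $W$ from the matrix Chernoff bound, with no loss in the exponent and no rescaling of rows.

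In \cref{sec:lower} we prove two matching lower bounds. One covers all algorithms that know the leverage scores and read $s$ rows. The other covers independent sampling from any distribution. \Cref{sec:comp} compares the resulting constants.

\paragraph{Related work}
The mixture \cref{e:mix} appears in statistics as shrinkage leveraging~\cite{mmy}. The results closest to ours are \cref{e:old} and a bound of the same product form for unweighted random subframes by Bartel, Sch\"afer and Ullrich~\cite{bsu}. Both control the importance-weighted Gram matrix and the largest weight separately, whereas we analyze the unweighted matrix directly. Bounds for uniform sampling depend on the coherence $\max_i\ell_i$; see~\cite{iw} and, for DEIM, \cite{pdg}.

Sequential methods that examine all of $W$ can avoid the logarithm. The barrier method of~\cite{bss} gives $K\le(\sqrt n+\sqrt s)/(\sqrt s-\sqrt r)$~\cite{ab}; see also~\cite{ck,ko} for recent methods based on volume sampling. These methods lie outside the two classes considered here.

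Balanced scores are related to Lewis weights~\cite{cp} and to D-optimal designs~\cite{kw}. Mixing in such a design to bound quadratic forms is a known device in bandit problems~\cite{bck}. Our iteration, and the averaging argument used to analyze it, are adapted from the John ellipsoid algorithm of Cohen, Cousins, Lee and Yang~\cite{ccly}. To our knowledge, the upper bounds below and their optimality are new.

\section{Preliminaries}
We fix notation and prove the tail bound from which all of our upper bounds follow.

\subsection{The DEIM error constant}
Let $w_1^\top,\dots,w_n^\top$ be the rows of $W$, so that $\sum_i w_iw_i^\top=I_r$, $\ell_i=\|w_i\|_2^2$ and $\sum_i\ell_i=r$. Write $P_W=WW^\top$. For an index set $\cS$, let the selection operator $S$ have the columns $e_i$, $i\in\cS$, each taken once and unscaled. Define
\[
\D=W(S^\top W)^\dagger S^\top,\qquad
K(\cS)=\lambda_{\min}\Bigl(\sum_{i\in\cS}w_iw_i^\top\Bigr)^{-1/2}\in[1,\infty].
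\]
Adding indices cannot increase $K(\cS)$. When $K(\cS)$ is finite, it equals $\|\D\|_2$, and
\begin{equation}\label{e:deim}
\|f-\D f\|_2\le K(\cS)\,\|(I_n-P_W)f\|_2\qquad\text{for all } f\in\R^n;
\end{equation}
see~\cite[section 2.2]{saibaba}. The following known fact (cf.~\cite{binev}) shows that no other reconstruction from the same entries has a smaller constant. In particular, our lower bounds also apply to the importance-weighted projector of~\cite{saibaba}.

\begin{lemma}\label{l:best}
Suppose $K(\cS)>1$. If a map $R$ satisfies $\|f-R(S^\top f)\|_2\le C\|(I_n-P_W)f\|_2$ for all $f$, then $C\ge K(\cS)$.
\end{lemma}
\begin{proof}
Taking $f=0$ gives $R(0)=0$. Let $x$ be a unit eigenvector of $W^\top SS^\top W$ for the eigenvalue $\lambda=K(\cS)^{-2}<1$, and put $f=(I_n-SS^\top)Wx$. Then $S^\top f=0$, $\|f\|_2^2=1-\lambda$ and $W^\top f=(1-\lambda)x$. Hence $\|(I_n-P_W)f\|_2^2=\lambda(1-\lambda)$, and so $C^2\lambda\ge1$.
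\end{proof}

\subsection{Independent sampling}
\emph{Sampling from $\pi$} means drawing $s$ indices independently from $\pi$ and letting $\cS$ be the set of distinct indices drawn.

In the \emph{Poisson model}, the number of draws is instead a Poisson variable with mean $s$. The indicators $\xi_i$ of the events $i\in\cS$ are then independent, and $\Prob(\xi_i=0)=e^{-s\pi_i}$. We call $s\pi_i$ the intensity of row $i$. A Poisson variable with integer mean $s$ has median $s$~\cite{choi}. Therefore every event $\mathcal{E}$ that is increasing or decreasing in $\cS$ satisfies
\begin{equation}\label{e:poi}
\Prob(\mathcal{E})\le 2\,\Prob_{\mathrm{Poisson}}(\mathcal{E}).
\end{equation}

We also use the subadditivity of matrix cumulants~\cite[Lemma 3.4]{tropp}: independent random symmetric matrices $X_i$ satisfy
\begin{equation}\label{e:lieb}
\E\,\tr\exp\Bigl(\sum_iX_i\Bigr)\le\tr\exp\Bigl(\sum_i\log\E\, e^{X_i}\Bigr).
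\end{equation}

\subsection{A tail bound with a matrix parameter}
For $\nu,x\ge0$ define
\[
g(\nu,x)=-\log\bigl(e^{-x}+e^{-\nu}(1-e^{-x})\bigr).
\]
This is $-\log\E\,e^{-x\xi}$ for an indicator $\xi$ with $\Prob(\xi=0)=e^{-\nu}$. Hence $g$ is nondecreasing in $\nu$ and concave in $x$, with $g(\nu,0)=0$. The next lemma is the matrix Chernoff argument, with the usual scalar parameter replaced by a matrix $\Theta$.

\begin{lemma}\label{l:tail}
Let $\Theta\in\R^{r\times r}$ be positive definite and set $x_i=w_i^\top\Theta w_i$. Suppose that the numbers $\kappa_i\ge0$ and $\lambda,L>0$ satisfy
\[
g(s\pi_i,x_i)\ge\kappa_ix_i\quad\text{for all } i,\qquad
\sum_{i=1}^n\kappa_iw_iw_i^\top\succeq\lambda I_r+L\Theta^{-1}.
\]
Then sampling from $\pi$ gives $\Prob\bigl(K(\cS)^2\ge1/\lambda\bigr)\le 2re^{-L}$.
\end{lemma}
\begin{proof}
We work in the Poisson model and omit zero rows. Put $y_i=\Theta^{1/2}w_i$ and $Z=\lambda\Theta-\sum_i\xi_iy_iy_i^\top$. Since $\|y_i\|_2^2=x_i$,
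\[
\log\E\exp(-\xi_iy_iy_i^\top)=-\frac{g(s\pi_i,x_i)}{x_i}\,y_iy_i^\top\preceq-\kappa_iy_iy_i^\top .
\]
The second hypothesis says that $\lambda\Theta-\sum_i\kappa_iy_iy_i^\top\preceq-LI_r$. Apply \cref{e:lieb} with $\lambda\Theta$ as a deterministic summand. By monotonicity of the trace exponential, $\E\,\tr e^Z\le re^{-L}$.

If $K(\cS)^2\ge1/\lambda$, then $\lambda I_r-\sum_i\xi_iw_iw_i^\top$ has a nonnegative eigenvalue. So does the congruent matrix $Z$, and thus $\tr e^Z\ge1$. Markov's inequality and \cref{e:poi} finish the proof.
\end{proof}

\section{Point selection with leverage scores}\label{sec:lev}
Throughout, $0<\delta<1$ and $L_\delta=\log(2r/\delta)$. The method of this section costs $\mathcal{O}(nr)$ operations for the scores, plus the cost of $s$ draws.

\subsection{The mixed distribution}
\begin{theorem}\label{t:lev}
Let $0<\beta<1$ and $\beta s>rL_\delta$, and sample from \cref{e:mix}. With probability at least $1-\delta$,
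\begin{equation}\label{e:lev}
K(\cS)^2\le\Bigl[\bigl(1-e^{-(1-\beta)s/n}\bigr)\Bigl(1-\frac{rL_\delta}{\beta s}\Bigr)\Bigr]^{-1}.
\end{equation}
In particular, if $s>rL_\delta$ and $\beta=\sqrt{rL_\delta/s}$, then with probability at least $1-\delta$,
\begin{equation}\label{e:sqrt}
K(\cS)\le\frac{\sqrt{n+s}}{\sqrt s-\sqrt{rL_\delta}} .
\end{equation}
\end{theorem}
\begin{proof}
We first show that for $0<\kappa<1$ and $x\ge0$,
\begin{equation}\label{e:scalar}
g\bigl(\kappa x-\log(1-\kappa),\,x\bigr)\ge\kappa x .
\end{equation}
After exponentiation, this reads $e^{-(1-\kappa)x}+(1-\kappa)(1-e^{-x})\le1$. It holds because $e^{-(1-\kappa)x}\le\kappa+(1-\kappa)e^{-x}$ by convexity.

Now take $\kappa=1-e^{-(1-\beta)s/n}$ and $\Theta=\frac{\beta s}{\kappa r}I_r$. Then $\kappa x_i=\beta s\ell_i/r$, and so
\[
s\pi_i=\kappa x_i-\log(1-\kappa).
\]
By \cref{e:scalar}, we may use $\kappa_i=\kappa$ for all $i$ in \cref{l:tail}. Its second hypothesis holds with equality for $L=L_\delta$ and $\lambda=\kappa(1-rL_\delta/(\beta s))$. This proves \cref{e:lev}.

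For $\beta=\sqrt{rL_\delta/s}$, the second factor in \cref{e:lev} equals $1-\beta$. Since $(1-e^{-a})^{-1}\le1+1/a$ for $a>0$, we obtain
\[
K(\cS)^2\le\frac1{1-\beta}+\frac{n}{s(1-\beta)^2}\le\frac{n+s}{s(1-\beta)^2},
\]
which is \cref{e:sqrt}.
\end{proof}

The mixture is thus more than a safeguard. By \cref{e:scalar}, an intensity that is affine in the leverage score gives every row, large or small, the same effective weight $\kappa$. The best $\beta$ decreases with $s$, so most draws should be uniform once $s>4rL_\delta$.

\begin{remark}
The proof of \cref{e:old} in~\cite[section 5.1]{saibaba} bounds the norm of the scaled selection operator by its largest column norm. That step requires the drawn indices to be distinct, and indeed \cref{e:old} falls below one when $s$ is large compared with $n$. \Cref{t:lev} accounts for repeated draws.
\end{remark}

\subsection{Is the uniform component needed?}
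Omitting it costs a factor of order $\sqrt r$ in the worst case.

\begin{proposition}\label{p:pure}
Sample from \cref{e:mix} with $\beta=1$. If $s\ge8rL_\delta$, then $K(\cS)^2\le4+16nr/s$ with probability at least $1-\delta$. Conversely, there is a basis for which, for every $s$, we have $K(\cS)^2\ge r(n-r+1)/(2s)$ with probability at least $1/2$.
\end{proposition}
\begin{proof}
Put $B=s/r$, $\kappa=1-e^{-B/(4n)}$ and $\Theta=\frac{B}{2\kappa}I_r$. A row with $\ell_i\ge1/(2n)$ has
\[
s\pi_i=B\ell_i\ge \tfrac12B\ell_i+\frac{B}{4n}=\kappa x_i-\log(1-\kappa),
\]
so we may take $\kappa_i=\kappa$. For the other rows take $\kappa_i=0$. Their leverage scores sum to at most $1/2$, so $\sum_i\kappa_iw_iw_i^\top\succeq\frac\kappa2I_r$. Since $L_\delta\Theta^{-1}\preceq\frac\kappa4I_r$, \cref{l:tail} applies with $\lambda=\kappa/4$. Finally, $1/\kappa\le1+4n/B$.

For the converse, let the first $r-1$ columns of $W$ be $e_1,\dots,e_{r-1}$, and let the last column be constant on the other $n-r+1$ rows. Each draw lands on those rows with probability $1/r$. By Markov's inequality, with probability at least $1/2$ at most $2s/r$ draws do so. The selected part of the last column then has squared norm at most $2s/(r(n-r+1))$.
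\end{proof}

\subsection{Hybrid point selection}
The hybrid method of~\cite{saibaba} reduces the sample to $r$ points by a strong rank-revealing QR factorization with parameter $\eta\ge1$. We apply this step to the unscaled matrix $W^\top S$.

\begin{corollary}\label{c:hyb}
In the setting of \cref{e:sqrt}, with probability at least $1-\delta$ the resulting set $\cS'$ of $r$ indices satisfies
\[
K(\cS')\le\frac{\eta\sqrt{r(n+s)}}{1-\sqrt{rL_\delta/s}} .
\]
\end{corollary}
\begin{proof}
The singular value bound of~\cite[Theorem 3.2]{ge} gives
\[
K(\cS')\le\sqrt{1+\eta^2r(|\cS|-r)}\;K(\cS)\le\eta\sqrt{rs}\,K(\cS).
\]
Now apply \cref{e:sqrt}.
\end{proof}

For $rL_\delta\ll s\ll n$, this agrees to leading order with the bound $\sqrt{1+\eta^2r(n-r)}$ obtained by factorizing all of $W^\top$.

\section{Point selection with balanced scores}\label{sec:bal}
So far $\Theta$ has been a multiple of the identity. We now choose $\Theta$ and the scores together.

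\subsection{Balanced scores}
Fix $\gamma>0$. For $v\in[0,\infty)^n$ define
\[
M(v)=\sum_{i=1}^n\frac{v_i}{\gamma+v_i}\,w_iw_i^\top,\qquad
\psi_i(v)=\frac{w_i^\top M(v)^{-1}w_i}{\gamma+v_i},
\]
the latter whenever $M(v)$ is invertible. The numbers $v_i\psi_i(v)$ are the leverage scores of the column space of $\diag\bigl(v_i/(\gamma+v_i)\bigr)^{1/2}W$. They lie in $[0,1]$ and sum to $r$.

We call $v$ \emph{$\rho$-balanced} if $\sum_iv_i=r$, the matrix $M(v)$ is invertible, and $\psi_i(v)\le\rho$ for all $i$. For $\rho=1$ this forces $v_i=v_i\psi_i(v)$, so the scores are the leverage scores of the matrix that they reweight. Formally, this equation describes ordinary leverage scores as $\gamma\to0$ and a D-optimal design as $\gamma\to\infty$. \Cref{alg:bal} computes balanced scores; its first step produces the leverage scores of $W$.

\LinesNumbered
\begin{algorithm2e}[!ht]
\DontPrintSemicolon
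\SetKwInput{Input}{Input}
\SetKwInput{Output}{Output}
\Input{Basis $W\in\R^{n\times r}$, parameter $\gamma>0$, number of steps $T\ge1$.}
\Output{Scores $v\in\R^n$.}
Set $v^{(0)}_i=r/n$ for all $i$.\;
\For{$t=0,\dots,T-1$}{
Set $v^{(t+1)}_i=v^{(t)}_i\,\psi_i(v^{(t)})$ for all $i$.\;
}
Return $v=\frac1T\sum_{t=0}^{T-1}v^{(t)}$.\;
\caption{Balanced scores.}
\label{alg:bal}
\end{algorithm2e}

\begin{lemma}\label{l:bal}
The output of \cref{alg:bal} is $(n/r)^{1/T}$-balanced. Moreover, $1$-balanced scores exist for every $W$ and $\gamma$.
\end{lemma}
\begin{proof}
By induction, $v_i^{(t)}>0$ whenever $w_i\neq0$, so all the matrices involved are invertible. Every iterate sums to $r$, and therefore so does $v$. If $w_i=0$, then $\psi_i=0$. Otherwise,
\[
\frac{1}{w_i^\top M(v)^{-1}w_i}=\min_{y:\;w_i^\top y=1}\ \sum_{j=1}^n\frac{v_j}{\gamma+v_j}(w_j^\top y)^2 .
\]
The right side is a minimum of concave functions of $v$, so it is concave. It follows that $\log\psi_i$ is convex. By Jensen's inequality,
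\[
\log\psi_i(v)\le\frac1T\sum_{t=0}^{T-1}\log\psi_i(v^{(t)})
=\frac1T\log\frac{v_i^{(T)}}{v_i^{(0)}}\le\frac1T\log\frac nr .
\]

For the second claim, any $\rho$-balanced $v$ satisfies
\[
\tr M(v)^{-1}=\sum_iw_i^\top M(v)^{-1}w_i\le\rho(n\gamma+r).
\]
Hence $M$ is invertible at any limit point of the outputs as $T\to\infty$, and such a limit point is $1$-balanced.
\end{proof}

\begin{remark}
One step costs $\mathcal{O}(nr^2)$ operations, but approximate leverage scores~\cite{dmmw} can be used instead. Suppose that each $v^{(t+1)}$ sums to $r$ and has entries at least $v_i^{(t)}\psi_i(v^{(t)})/(1+\varepsilon)$. The same proof, with $v_i^{(T)}\le r$, then gives $\rho\le(1+\varepsilon)n^{1/T}$.
\end{remark}

\subsection{Error analysis}
Let $p=1-e^{-s/n}$. For a target $0<\lambda<p$, write
\[
\KL(\lambda\|p)=\lambda\log\frac\lambda p+(1-\lambda)\log\frac{1-\lambda}{1-p},
\]
and set
\begin{equation}\label{e:par}
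L=\frac nr\,\KL(\lambda\|p),\qquad
\gamma=\frac{\log(p/\lambda)}{L},\qquad
\beta=\frac{p}{p-\lambda}\cdot\frac{rL}{s}.
\end{equation}

\begin{theorem}\label{t:bal}
The parameters in \cref{e:par} satisfy $0<\beta<1$. Let $v$ be $\rho$-balanced for this $\gamma$, and sample from $\pi_i=\beta v_i/r+(1-\beta)/n$. Then
\[
\Prob\bigl(K(\cS)^2\ge1/\lambda\bigr)\le2re^{-L/\rho}.
\]
In particular, every basis $W$ has a sampling distribution for which
\begin{equation}\label{e:flat}
\Prob\bigl(K(\cS)^2\ge1/\lambda\bigr)\le2r\exp\Bigl(-\frac nr\,\KL(\lambda\|p)\Bigr).
\end{equation}
\end{theorem}

For uniform sampling, the corresponding Chernoff bound has the exponent $-\KL(\lambda\|p)/\mu$, where $\mu=\max_i\ell_i$ lies between $r/n$ and $1$. The bound \cref{e:flat} replaces $\mu$ by its smallest possible value. In this sense coherence can be removed at no cost by changing the distribution alone. For a prescribed failure probability $\delta$, one solves $L=\rho L_\delta$ for $\lambda$. Since $L$ decreases from $s/r$ to $0$ on $(0,p)$, a solution exists whenever $s>\rho rL_\delta$.

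\begin{proof}[Proof of \cref{t:bal}]
Put $\tau=\log(p/\lambda)=\gamma L$, and define
\[
\nu(z)=\log\frac{e^z-1}{e^\tau-1},\qquad z>\tau .
\]
This function is positive and concave. Since $e^{-z}+e^{-\nu(z)}(1-e^{-z})=e^{\tau-z}$, it satisfies
\begin{equation}\label{e:id}
g(\nu(z),z)=z-\tau .
\end{equation}

\paragraph{The intensities}
Let
\[
z_i=\frac{\tau+Lv_i}{1-\lambda},\qquad \bar z=\frac{\tau+Lr/n}{1-\lambda}.
\]
From $Lr/n=-\lambda\tau+(1-\lambda)\log\frac{1-\lambda}{1-p}$ we get $e^{\bar z}=\frac{p(1-\lambda)}{\lambda(1-p)}$. Hence $e^{\bar z}-1=\frac{p-\lambda}{\lambda(1-p)}$, and
\[
\nu(\bar z)=-\log(1-p)=\frac sn,\qquad \nu'(\bar z)=\frac{p(1-\lambda)}{p-\lambda}.
\]
A concave function lies below its tangent lines, so
\begin{equation}\label{e:tan}
\nu(z_i)\le\frac sn+\frac{pL}{p-\lambda}\Bigl(v_i-\frac rn\Bigr)=s\pi_i .
\end{equation}
The same inequality with $0$ in place of $v_i$ reads $0<\nu(\tau/(1-\lambda))\le(1-\beta)s/n$. Thus $\beta<1$, and $\beta>0$ is clear.

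\paragraph{The matrix parameter}
Take
\[
\Theta=\frac{L}{\rho(1-\lambda)}\,M(v)^{-1}.
\]
Because $v$ is $\rho$-balanced, $x_i=w_i^\top\Theta w_i\le L(\gamma+v_i)/(1-\lambda)=z_i$. Using concavity of $g$ in its second argument, then \cref{e:tan} and \cref{e:id}, we find
\[
g(s\pi_i,x_i)\ge\frac{x_i}{z_i}\,g(s\pi_i,z_i)\ge\frac{x_i}{z_i}\,(z_i-\tau)=\kappa_ix_i,
\]
where
\[
\kappa_i=1-\frac{\tau}{z_i}=\lambda+(1-\lambda)\frac{v_i}{\gamma+v_i}.
\]
Therefore
\[
\sum_i\kappa_iw_iw_i^\top=\lambda I_r+(1-\lambda)M(v)=\lambda I_r+\frac L\rho\,\Theta^{-1},
\]
and \cref{l:tail} gives the first bound. By \cref{l:bal} we may take $\rho=1$, which gives \cref{e:flat}.
\end{proof}

\begin{remark}
All of our upper bounds hold for an arbitrary fixed orthonormal basis. By conditioning, they also hold for a basis computed by a randomized range finder, provided that the indices are drawn with fresh randomness.
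\end{remark}

\section{Lower bounds}\label{sec:lower}
The asymptotic statements in this section and the next refer to the regime
\begin{equation}\label{e:reg}
r\to\infty,\qquad\frac{s}{r\log r}\to c\in(1,\infty),\qquad\frac ns\to\infty .
\end{equation}
Both constructions use bases whose columns have disjoint supports. For such a basis, $K(\cS)^{-2}$ is the smallest squared norm of a column of $S^\top W$.

\subsection{Algorithms that use leverage scores}
Call an algorithm \emph{score-based} if it is given the leverage scores, makes at most $s$ queries that each reveal one row of $W$, and returns a subset $\cS$ of the queried indices. It may be randomized, and each query may depend on all rows seen so far. Sampling from \cref{e:mix} and the hybrid method are examples. Define
\[
F(\beta)=(1-\beta)\max\Bigl\{0,\,1-\frac1{c\beta}\Bigr\},\qquad 0<\beta\le1 .
\]
Its maximum is $(1-c^{-1/2})^2$, attained at $\beta=c^{-1/2}$.

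\begin{theorem}\label{t:lower1}
Assume \cref{e:reg} and fix $\varepsilon>0$. For every score-based algorithm there is a basis $W$ such that, with probability $1-o(1)$,
\[
K(\cS)^{-2}\le\bigl((1-c^{-1/2})^2+\varepsilon\bigr)\,\frac sn .
\]
For sampling from \cref{e:mix} with a fixed $0<\beta\le 1$, the same holds with $F(\beta)$ in place of $(1-c^{-1/2})^2$.
\end{theorem}

The construction has heavy rows, which carry almost all of the leverage, and light rows, which make up almost all of the rows. Spending a fraction $\beta$ of the queries on heavy rows misses the entire heavy part of some column in which that part has squared norm about $1/(c\beta)$. The light part of that column is sampled only at the rate $(1-\beta)s/n$.

\begin{proof}[Proof of \cref{t:lower1}]
We construct a random basis. The conclusion for a fixed basis then follows by averaging.

\paragraph{The basis}
Fix a large integer $J$. Let $b=\lfloor r/\log r\rfloor$ and $m_1=\lceil\sqrt{ns}/r\rceil$. Take $b$ columns of each type $j=1,\dots,J$, and $r-Jb$ columns of type $0$. A column of type $j$ has $(J-j)m_1$ \emph{heavy} entries equal to $(Jm_1)^{-1/2}$ and $jm_0$ \emph{light} entries equal to $(Jm_0)^{-1/2}$, so it has unit norm.

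The number of heavy rows is $n_1=(1+o(1))Jm_1r$, and hence $s\ll n_1\ll n$. Let $m_0$ be the largest integer for which the number of light rows, $n_0=m_0bJ(J+1)/2$, is at most $n-n_1$. Then $n_0=(1-o(1))n$. The remaining rows are zero.

Place the heavy rows in the first $n_1$ positions in uniformly random order, and the light rows in the next $n_0$ positions in an independent random order. The leverage scores do not depend on these orders. Given the past, an unread position holds a uniformly random unread row of its kind. We may therefore assume that new heavy rows are dealt from the top of one shuffled deck, and new light rows from the top of a second, independent deck.

\paragraph{A poorly sampled column}
Fix $k\in\{1,\dots,J\}$ and put
\[
t_k=\lfloor ks/J\rfloor,\qquad t_k'=\lfloor(1-(k-1)/J)s\rfloor .
\]
Let $j$ be the smallest positive integer with $(1-j/J)\,ck/J<1$. Then $j\le J$ and
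\begin{equation}\label{e:j}
\frac jJ\le\max\Bigl\{0,1-\frac{J}{ck}\Bigr\}+\frac1J .
\end{equation}
A column of type $j$ has $h=(J-j)m_1$ heavy rows. The top $t_k$ rows of the heavy deck miss all of them with probability
\[
q=\prod_{i=0}^{h-1}\Bigl(1-\frac{t_k}{n_1-i}\Bigr)
=\exp\Bigl(-(1+o(1))\frac{t_kh}{n_1}\Bigr)
=r^{-(1-j/J)ck/J+o(1)} .
\]
By the choice of $j$, we have $bq\to\infty$. Two such columns are both missed with probability $\prod_{i=0}^{2h-1}(1-t_k/(n_1-i))\le q^2$. The number of missed columns of type $j$ therefore has mean $bq$ and variance at most $bq$. By Chebyshev's inequality, it is positive with probability $1-o(1)$.

Choose the first missed column; this choice depends only on the heavy deck. The number of its rows among the top $t_k'$ rows of the light deck is hypergeometric. The mean $t_k'jm_0/n_0$ is of order $s/b\to\infty$, and the variance is at most the mean. Hence, with probability $1-o(1)$, these rows contribute a squared norm of at most
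\[
(1+o(1))\,\frac jJ\,\frac{t_k'}{n_0}
\le(1+o(1))\,\frac jJ\Bigl(1-\frac{k-1}J\Bigr)\frac sn
\le\Bigl(F(k/J)+\frac3J\Bigr)\frac sn ,
\]
where the last step uses \cref{e:j} and holds for large $r$. Since $J$ is fixed, with probability $1-o(1)$ such a column exists for every $k$ simultaneously.

\paragraph{Conclusion}
Let $s_1$ be the number of queries made at heavy positions, and let $k=\max\{1,\lceil Js_1/s\rceil\}$. The algorithm sees at most $t_k$ heavy rows and at most $t_k'$ light rows. Therefore
\[
K(\cS)^{-2}\le\bigl(F(k/J)+3/J\bigr)\,s/n
\]
with probability $1-o(1)$. Taking $J\ge3/\varepsilon$ proves the first claim.

The light rows have total leverage at most $Jb=o(r)$, and $n_1=o(n)$. Under \cref{e:mix}, a draw is thus heavy with probability $\beta+o(1)$, so $s_1/s\to\beta$ in probability. The second claim follows from the continuity of $F$ by taking $J$ large enough.
\end{proof}

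\subsection{Arbitrary sampling distributions}
The next bound is not asymptotic, and the distribution may depend on $W$ in any way.

\begin{theorem}\label{t:lower2}
Let $n=mr$, and let the columns of $W$ be constant on $r$ disjoint blocks of $m$ rows. Let $\lambda=k/m<p=1-e^{-s/n}$ for an integer $k\ge1$, and let $L=\frac nr\KL(\lambda\|p)$. For sampling from any distribution $\pi$,
\[
\Prob\bigl(K(\cS)^2<1/\lambda\bigr)\le2\exp\Bigl(-\frac{re^{-L}}{8(1+s/r)^{3/2}}\Bigr).
\]
\end{theorem}

Thus the quantity $re^{-L}$ of \cref{e:flat} also governs failure. When $s/r$ is polylogarithmic in $r$, the two theorems locate the threshold at $L=\log r+\mathcal{O}(\log\log r)$.

\begin{proof}[Proof of \cref{t:lower2}]
The event in question is that every block contains more than $k$ selected rows. By \cref{e:poi}, it suffices to treat the Poisson model, in which the blocks are independent. Put $u=s/r$. The total intensity is $ru$, so at least $r/(1+u)$ blocks have intensity at most $u+1$. Consider one of them.

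Moving two intensities closer together while fixing their sum preserves the probability that neither row is selected, and it increases the probability that both are. Equal intensities therefore make the number of selected rows stochastically largest. So does raising the total to $u+1$.

View a uniform intensity of total $u+1$ as one of total $u$, together with an independent Poisson number of extra draws with mean $1$. There are no extra draws with probability $1/e$. Since $1-e^{-u/m}=p$, the block has at most $k$ selected rows with probability at least
\[
\frac1e\binom mkp^k(1-p)^{m-k}\ge\frac{e^{-m\KL(\lambda\|p)}}{e\sqrt{8k}}\ge\frac{e^{-L}}{8\sqrt{1+u}} .
\]
Here we used $k<mp\le u$ and the estimate
\[
\binom mk\ge\frac{\lambda^{-k}(1-\lambda)^{-(m-k)}}{\sqrt{8k(1-\lambda)}}
\]
from~\cite[Lemma 4.7.1]{ash}. Multiplying the complementary probabilities over these blocks gives the claim.
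\end{proof}

\section{Comparison of the error constants}\label{sec:comp}
Say that a class of algorithms has \emph{minimax constant} $C$ in the regime \cref{e:reg} if two conditions hold for every $\varepsilon>0$:
\begin{enumerate}
\item some member satisfies $K(\cS)^2\le(C+\varepsilon)n/s$ with probability $1-o(1)$, uniformly in $W$;
\item every member satisfies $K(\cS)^2\ge(C-\varepsilon)n/s$ with probability $1-o(1)$, for some $W$.
\end{enumerate}
Let $\phi(c)\in(0,1)$ be the solution of $1-\phi+\phi\log\phi=1/c$.

\begin{corollary}\label{c:minimax}
The minimax constant equals
\begin{itemize}
\item $1/F(\beta)$ for sampling from \cref{e:mix} with a fixed $\beta\in(1/c,1)$;
\item $(1-c^{-1/2})^{-2}$ for score-based algorithms;
\item $1/\phi(c)$ for independent sampling from an arbitrary distribution.
\end{itemize}
\end{corollary}
\begin{proof}
For the first two statements, combine \cref{t:lev} for $\delta=1/\log r$ with \cref{t:lower1}.

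For the third, let $\lambda=(y+o(1))s/n$ with $0<y<1$. Since $p=(1+o(1))s/n$,
\[
\frac nr\KL(\lambda\|p)=\bigl(c\,(1-y+y\log y)+o(1)\bigr)\log r .
\]
The function $1-y+y\log y$ is strictly decreasing on $(0,1)$. If $y<\phi(c)$, then the right side of \cref{e:flat} tends to zero. If $y>\phi(c)$, apply \cref{t:lower2} with $m=\lfloor n/r\rfloor$ and $k=\lceil ys/r\rceil$. Its right side tends to zero. The remaining $n-mr$ rows are set to zero, and draws that land on them are wasted.
\end{proof}

With $s_0=n/K^2$, the last two statements are \cref{e:hell,e:kl}. The inequality $\log\sqrt y>1-1/\sqrt y$ gives
\[
1-y+y\log y>(1-\sqrt y)^2,\qquad 0<y<1 .
\]
Hence balanced scores beat every score-based algorithm for every $c>1$. The advantage is unbounded near the coupon collector threshold. As $c\to1$, the two constants behave like
\[
\frac{4}{(c-1)^2}\qquad\text{and}\qquad\frac{1}{c-1}\log\frac1{c-1}.
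\]
\Cref{tab:const} lists some values. The case $c=3$ is the sample size used in the experiments of~\cite{saibaba}.

\begin{table}[!ht]\centering
\caption{The constant $C$ in $K^2\le(C+o(1))\,n/s$ for $s\sim c\,r\log r$. The first row is optimized over $\beta$ and $\epsilon$, and it gives no bound for $c\le2$. The other two rows cannot be improved within their classes.}\label{tab:const}
\begin{tabular}{l|c|c|c|c|c}
Method & $c=1.1$ & $c=2$ & $c=3$ & $c=5$ & $c=10$\\ \hline
Earlier bound \cref{e:old} & -- & -- & 56.5 & 13.3 & 5.42\\
Leverage scores, \cref{t:lev} & 462 & 11.7 & 5.60 & 3.27 & 2.14\\
Balanced scores, \cref{t:bal} & 55.1 & 5.36 & 3.28 & 2.28 & 1.70
\end{tabular}
\end{table}

\section{Conclusions}
We have determined the best sampling distributions for the DEIM error constant in two settings. When only leverage scores are available, mixing them with the uniform distribution is optimal, even among adaptive algorithms. The rows should be left unscaled, and the mixing weight should be $\sqrt{r\log(2r/\delta)/s}$. When the distribution may depend on the whole basis, balanced scores are strictly better and are optimal. They make every basis obey the tail bound of a perfectly incoherent one, at the price of several leverage score computations.

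The upper bounds hold for all problem sizes, while the optimality statements are asymptotic and concern worst-case bases. We have studied the constant in \cref{e:deim}, which covers all $f$ at once. For a single $f$ chosen independently of the sample, importance weights can still give a smaller error. We do not know the exact minimax constant of the importance-weighted projector; by \cref{l:best}, it is at least the one found here.

\end{document}
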